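# Milling in Distributed Dispersion Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersion formation control steers the covariance eigenvalues of a swarm by means of two consensus estimators, and it is locally stable when the estimators are fast. We ask whether the same closed loop can make a planar swarm *mill*, that is, rotate rigidly forever. For every connected undirected graph and all estimator gains, we prove that a mill exists if and only if there are at least three agents and the two positive target eigenvalues differ. Ties between estimated eigenvalues are resolved by convexification; cycles and complete graphs have explicit mills without ties. As the estimators become faster, the estimation errors of a mill tend to zero, but its angular speed and its dispersion error do not. Softening the law near ties removes all mills when the softening width is a large multiple of the estimator time constant, and fails to do so when it is a small multiple. On complete graphs, under conditions on the team size, the target and the gains, mills attract an open set of initial states. This happens for three agents with the target and gains used to validate the original controller.

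## I. Introduction

Milling, in which a group circles around a fixed point, is one of the basic patterns of collective motion in biology and physics [1]. Its usual models contain a self-propulsion term that keeps each individual moving [2], [3]. In formation control, persistent rotation is usually a sign of inconsistent data. For example, a rigid formation can rotate when neighbors disagree on a distance [4], [5].

Moment-based formation control prescribes a few statistics of the swarm instead of its geometry [6]. Its distributed versions estimate these statistics while the agents move. Yang, Freeman and Lynch [7] give convergence conditions for first and second moments prescribed in a fixed frame. For image moments, Liu et al. [8] observe in simulation that aggressive control gains destabilize the coupled loop. Chen, Bautista Villar, Jayawardhana and Garcia de Marina [9] prescribe only the eigenvalues of the covariance matrix, which leaves the orientation free. They obtain local exponential stability for fast estimators by singular perturbations. The extension to moments of any order in [10] is also local and also uses fast estimators.

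These works suggest that any persistent motion caused by estimation lag should disappear when the estimators are fast enough. For the planar controller of [9] we show that it does not, although the agents have exact measurements and no self-propulsion. When the swarm is nearly round, each agent's estimate of the major axis is decided by its own estimation error, however small. The agent stretches the formation along that axis at full strength. The resulting motion can reproduce the error that caused it. Table I compares this mechanism with the known ones.

**TABLE I. Sources of persistent rotation**

| | Self-propelled swarms [2], [3] | Rigid formations [4], [5] | This paper |
|---|---|---|---|
| Cause | Propulsion | Inconsistent data | Estimated principal axes |
| Does the speed vanish with the data or estimation error? | Not applicable | Yes | No |

We are not aware of an earlier existence or stability result for such motions in moment-based control. Our tools are classical. The Fourier analysis of rings follows the literature on mills [2], where manifolds of ring states also occur [3]. The existence proof is a Leray–Schauder continuation [11] on a quotient by rotations, in the spirit of equivariant degree theory [12].

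Section II introduces the closed loop and two standard tools. Section III constructs explicit mills and gives conditions under which they attract on a complete graph. Section IV treats every connected graph and all gains. Section V checks the parameter values of [9].

## II. Preliminaries

### A. Notation

We identify $\mathbb R^2$ with $\mathbb C$. On $\mathbb C^n$ we use $\langle x,y\rangle=\sum_j\bar x_jy_j$. Products, powers, moduli and conjugates of vectors are taken entrywise. Let $P$ be the orthogonal projection onto $V=\{q\in\mathbb C^n:\sum_jq_j=0\}$, and put
$$s(q)=\frac1{2n}\sum_j|q_j|^2,\qquad m(q)=\frac1{2n}\sum_jq_j^2 .$$
We represent a real symmetric $2\times2$ matrix by the pair $(\tau,Q)\in\mathbb R\times\mathbb C$ for which it acts as $z\mapsto\tau z+Q\bar z$. Its eigenvalues are $\tau\pm|Q|$. The matrix $zz^\top$ is $(|z|^2/2,z^2/2)$, so the covariance matrix $C$ of the positions $p\in\mathbb C^n$ is $(s(Pp),m(Pp))$.

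### B. Graph theory

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, with $n\ge2$ vertices.

Its Laplacian $L$ has eigenvalues $0<\mu_2\le\dots\le\mu_n$ on $V$, and $L^+$ denotes its pseudoinverse. The neighbors of $j$ form the set $\mathcal N_j$. We use
$$\langle Lx,y\rangle=\sum_{\text{edges }\{j,l\}}\overline{(x_j-x_l)}\,(y_j-y_l).$$

### C. The closed loop

The target $C^*$ has eigenvalues $\lambda_1^*\ge\lambda_2^*>0$. Put
$$a=\tfrac12(\lambda_1^*+\lambda_2^*),\qquad r=\tfrac12(\lambda_1^*-\lambda_2^*).$$
Agent $j$ stores an estimate $q_j$ of its barycentric position and a symmetric matrix $\hat C_j$. Its estimate of $C$ is $M_j=q_jq_j^\top-\hat C_j$, with eigenvalues $\lambda_1^j\ge\lambda_2^j$ and unit eigenvectors $v_1^j,v_2^j$. The controller of [9, (24)–(26)] is
$$\begin{aligned}
\varepsilon_f\varepsilon_s\,\dot q_j&=-\sum_{l\in\mathcal N_j}\big((q_j-q_l)-(p_j-p_l)\big),\\
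\varepsilon_s\,\dot{\hat C}_j&=\sum_{l\in\mathcal N_j}(M_j-M_l),\\
\dot p_j&=-\sum_{\alpha=1,2}(\lambda^j_\alpha-\lambda^*_\alpha)\,v^j_\alpha (v^j_\alpha)^\top q_j .
\end{aligned}$$
The state space is defined by the invariant constraints $\sum_jq_j=0$ and $\sum_j\hat C_j=0$.

Write $M_j=(\tau_j,Q_j)$, $\epsilon=\varepsilon_s$ and $\eta=\varepsilon_f\varepsilon_s$. The loop becomes
$$\begin{aligned}
\eta\dot q&=L(p-q),&\dot\tau&=-L\tau/\epsilon+\tfrac{d}{dt}|q|^2/2,\\
\dot Q&=-LQ/\epsilon+\tfrac{d}{dt}q^2/2,\qquad&\dot p&=u:=-(\tau-a)q-(Q-r\nu)\bar q,
\end{aligned}\tag{1}$$
where $\nu_j=Q_j/|Q_j|$. The constraints say that $q\in V$ and that the means of $\tau$ and $Q$ are $s(q)$ and $m(q)$.

At a *tie* $Q_j=0$ the eigenvectors are undetermined. We use the usual convexification of a discontinuous law [13] and let $\nu_j$ range over the closed unit disc. We also study the locally Lipschitz *softened law* of width $\delta>0$. Both are covered by
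$$\nu_j\in\nu_\delta(Q_j),\qquad \nu_\delta(z)=\frac{z}{\max(|z|,\delta)},\qquad \nu_0(0)=\{|\nu|\le1\}.$$
The original law is the case $\delta=0$. For $\delta<r$ the softened law agrees with it near the target. The relation $\nu\in\nu_\delta(z)$ is closed in $(\delta,z,\nu)$.

### D. Normal stability and the index

**Theorem 1** ([14, Theorem 2.1]). *Suppose that an equilibrium of a smooth vector field lies on a smooth $d$-dimensional manifold of equilibria. Suppose that the linearization has the eigenvalue zero with algebraic multiplicity $d$, and that its other eigenvalues have negative real parts. Then the equilibrium is stable, and every nearby solution converges exponentially to a point of the manifold.*

Let $f$ be a continuous vector field on a manifold $X$, and let $Z$ be a compact, relatively open subset of its zero set. The Poincaré–Hopf index $\operatorname{ind}(f,Z)$ is an integer, equal to zero if $Z$ is empty. We need two standard properties [15], [16].

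* **(I1)** Let $f_\omega$, $\omega\in[0,\Omega]$, be a continuous family. Let $\mathcal Z$ be a compact, relatively open subset of its zero set in $X\times[0,\Omega]$, with slices $\mathcal Z_\omega$. Then $\operatorname{ind}(f_\omega,\mathcal Z_\omega)$ does not depend on $\omega$.
* **(I2)** If $f$ is a gradient and $Z$ is a nondegenerate critical manifold of Morse index $\iota$, then $\operatorname{ind}(f,Z)=(-1)^\iota\chi(Z)$, where $\chi$ is the Euler characteristic.

### E. Problem formulation

**Definition 1 (Mill).** A *mill* with angular speed $\omega\ne0$ is a solution of (1) in which the agents do not all coincide and the whole state rotates about a fixed point $o$. That is, $p-o\mathbf 1$ and $q$ are proportional to $e^{i\omega t}$, $Q$ and $\nu$ are proportional to $e^{2i\omega t}$, and $\tau$ is constant.

Conjugation reverses $\omega$, so we take $\omega>0$.

**Problem 1 (Milling problem).** For which graphs, targets and gains does (1) have a mill? Can a mill attract nearby solutions?

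## III. Milling with a Complete Graph

### A. Rotating solutions

The first two propositions are not restricted to complete graphs. For $q\in V$ and $\omega\ge0$, write $s=s(q)$ and $m=m(q)$, and define
$$Y=i\big((L+2i\omega\epsilon)|_V\big)^{-1}Pq^2,\qquad Q=m\mathbf 1+\omega\epsilon Y,\tag{2}$$
$$F(q,\omega)=(i\omega+s-a)q-\eta\omega^2L^+q+P\big[(Q-r\nu)\bar q\big],\qquad\nu_j\in\nu_\delta(Q_j).\tag{3}$$

**Proposition 1 (Mill equation).** *Up to translation, mills correspond to the solutions of $F=0$ with $q\in V\setminus\{0\}$ and $\omega>0$. They satisfy $\tau=s\mathbf 1$ and $Pp=q+i\omega\eta L^+q$.*

*Proof.* Insert Definition 1 into (1). The first equation gives the formula for $Pp$, so the agents coincide exactly when $q=0$. The second gives $L\tau=0$, hence $\tau=s\mathbf 1$. The third reads $(L+2i\omega\epsilon)Q=i\omega\epsilon q^2$, which is (2). The projection of the fourth is $i\omega Pp=Pu$, which is $F=0$. Conversely, given a zero of $F$, the choice $p(t)=e^{i\omega t}u/(i\omega)$ satisfies all four equations and the constraints. ∎

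For $c>0$, put $\gamma=c+i$ and $k=|\gamma|^2=1+c^2$.

**Proposition 2 (Ring mills).** *Let $r>0$ and $\delta=0$. Let $\theta\in\mathbb R^n$ be such that $e^{i\theta}$ and $e^{2i\theta}$ are eigenvectors of $L$ with nonzero eigenvalues $\mu'$ and $\mu''$. For all gains there is a mill with $q=\sqrt{2s}\,e^{i\theta}$, where $c>0$ is the unique solution of*
$$\omega=\frac{\mu''c}{2\epsilon},\qquad s=a+\omega c+\frac{\eta\omega^2}{\mu'},\qquad r=\frac{sc}{\sqrt k}+\omega\sqrt k.\tag{4}$$
*It has no ties, and its covariance is a multiple of the identity. If $\varepsilon_s\to0$ with $\varepsilon_f$ bounded, then $\omega\to r$.*

*Proof.* After substitution, the right side of the last equation in (4) increases from $0$ to $\infty$ with $c$. Hence $c$ exists and is unique. By (2),
$$Q=\frac{sc\gamma}{k}e^{2i\theta}\neq0,\qquad Q-r\nu=-\omega\gamma e^{2i\theta}.$$
Thus $F=(s-a-\eta\omega^2/\mu'-\omega c)q=0$. Since $Pp$ is a multiple of $q$ and $m(q)=0$, the covariance is a multiple of the identity. Finally, $\omega\le r$ gives $c=O(\epsilon)$ and bounded $s$, so $\omega\to r$. ∎

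The *regular ring* $\theta_j=2\pi j/n$ is admissible on every cycle and every complete graph with $n\ge3$. On a complete graph, any $\theta$ with
$$\sum_je^{i\theta_j}=\sum_je^{2i\theta_j}=0\tag{5}$$
is admissible, and all these rings have the same $s$ and $\omega$.

**Remark 1.** Each agent's estimated major axis is ahead of its own radius vector by the angle $\frac12\arg\gamma$, which tends to $45^\circ$ as $\varepsilon_s\to0$. Stretching along that axis pushes the agent forward.

### B. Stability analysis

**Theorem 2 (Attracting mills).** *Let $\mathcal G$ be complete, $\delta=0$ and $\lambda_1^*>\lambda_2^*$. Put $\Gamma=\varepsilon_s\operatorname{tr}(C^*)/n$. Suppose that either*

* *(a) $n=3$ and $\Gamma\ge1$; or*
* *(b) $n\ge5$, $\lambda_1^*/\lambda_2^*>4+\sqrt{15}$ and $\Gamma\ge\Gamma_0$, where $\Gamma_0$ depends only on $\lambda_1^*/\lambda_2^*$.*

*Then, for all sufficiently small $\varepsilon_f$, every solution that starts near the regular ring mill converges exponentially to a ring mill. On this open set of initial states, the difference between the eigenvalues of $C(t)$ tends to zero instead of $\lambda_1^*-\lambda_2^*$.*

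*Proof.* *Step 1: linearization.* Here $L=nP$. Multiply time by $n/(2\epsilon)$ and divide squared lengths by the same number. Then $a=\Gamma$, and with $\beta=\varepsilon_f/2$ the relative motion obeys
$$\beta\ddot q+\dot q=Pu,\qquad\dot\tau=-2P\tau+\tfrac d{dt}|q|^2/2,\qquad\dot Q=-2PQ+\tfrac d{dt}q^2/2 .$$
Equations (4) become
$$\omega=c,\qquad s=a+(1+\beta)c^2,\qquad r\sqrt k=c(s+k).\tag{6}$$
In the rotating frame the rings are equilibria of a locally smooth system. Near the regular ring they form a manifold of dimension $1$ if $n=3$. If $n\ge5$ the dimension is $n-4$, because the four real constraints (5) are independent there.

With $\phi_j=2\pi j/n+ct$, write
$$q=\sqrt{2s}\,e^{i\phi}(1+\xi),\qquad\tau=s(1+\sigma),\qquad Q=se^{2i\phi}(c\gamma/k+2\psi).$$
The variation of $z/|z|$ at $z=|z|e^{i\alpha}$ is $(dz-e^{2i\alpha}d\bar z)/(2|z|)$, and on the ring $r/|Q_j|=(s+k)/s$. The linearized system is therefore
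$$\begin{aligned}
\beta\ddot\xi+(1+2i\beta c)\dot\xi&=-\Pi_1\Big[c\gamma(\xi-\bar\xi)+s\sigma+(s-k)\psi+\tfrac{(s+k)\gamma^2}{k}\bar\psi\Big],\\
\dot\sigma+2\Pi_0\sigma&=\dot\xi+\dot{\bar\xi},\\
\dot\psi+2ic\psi+2\Pi_2\psi&=\dot\xi+2ic\xi .
\end{aligned}$$
Here $\Pi_\ell$ deletes the Fourier component $\ell$, the one along $(e^{-2\pi i\ell j/n})_j$. The constraints say that $\xi$ has no component $1$, that $\sigma=\xi+\bar\xi$ in component $0$, and that $\psi=\xi$ in component $2$.

Complexify by treating $\xi,\bar\xi,\psi,\bar\psi,\sigma$ as independent. The system splits into blocks indexed by $\ell$ modulo $n$, and the blocks $\pm\ell$ have conjugate spectra. For solutions proportional to $e^{\zeta t}$, we have $\sigma=H(\xi+\bar\xi)$, $\psi=G_+\xi$ and $\bar\psi=G_-\bar\xi$, where
$$H=\frac\zeta{\zeta+2},\qquad G_\pm=\frac{\zeta\pm2ic}{\zeta+2\pm2ic}.$$
The exceptions are $H=1$ for $\ell\equiv0$ and $G_\pm=1$ for $\ell\equiv\pm2$. Put $\Lambda_\pm=\beta\zeta^2+(1\pm2i\beta c)\zeta$.

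In block $-1$ the variable $\bar\xi$ is absent. Its eigenvalues off the line $\operatorname{Re}\zeta=-2$ solve
$$\Lambda_++c\gamma+sH+(s-k)G_+=0.\tag{7}$$

For $\ell\not\equiv\pm1$, define $h_\pm$ by $\bar\gamma G_+=c-ih_+$ and $\gamma G_-=c+ih_-$. Thus $h_\pm=\zeta/(\zeta+2\pm2ic)$, except that $h_\pm=1$ when $G_\pm=1$. The characteristic polynomial of the block is $\mathcal D=\det(\operatorname{diag}(\Lambda_+,\Lambda_-)+A)$ multiplied by the denominators of $H$, $h_+$ and $h_-$, where
$$A=\binom{\gamma}{-\bar\gamma}(ih_+,\ ih_-)+sH\binom11(1,\ 1)+\frac sk\binom\gamma{\bar\gamma}(c-ih_+,\ c+ih_-).$$
With $\Sigma=h_++h_-$ and $\Delta=i(h_+-h_-)$, the Cauchy–Binet formula gives
$$\begin{aligned}
\det A&=2s^2H\Sigma/k+2sc(1+H)\Delta-4sh_+h_-,\\
\operatorname{tr}A&=(s/k-1)(\Sigma-c\Delta)+2sH+2sc^2/k .
\end{aligned}\tag{8}$$
Put $N=(\zeta+2)^2+4c^2$. When $\ell\not\equiv\pm2$,
$$\Sigma=2\zeta(\zeta+2)/N,\qquad\Delta=4c\zeta/N,\qquad h_+h_-=\zeta^2/N.$$

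In Steps 2 and 3 we set $\beta=0$, so that $\mathcal D=\zeta^2+\zeta\operatorname{tr}A+\det A$.

*Step 2: blocks $\pm1$ and $0$.* If $a\ge1$, then $s-k=a-1\ge0$. For $\operatorname{Re}\zeta\ge0$, both $H$ and $G_+$ have nonnegative real parts. The left side of (7) then has real part at least $c^2$, so blocks $\pm1$ are stable.

In block $0$, formula (8) gives
$$N\mathcal D=\zeta\big[\zeta^3+(4s+2)\zeta^2+(8c^2+8s+4s^2/k)\zeta+8s+32c^2s+8s^2/k\big].$$
The cubic is Hurwitz, because the product of its middle coefficients exceeds $32c^2s+16s+8s^2/k$. For $n=3$ there are no other blocks.

*Step 3: the other blocks for $n\ge5$.* Fix $\lambda_1^*/\lambda_2^*$ and let $a\to\infty$. By (6), $s\to\infty$ and
$$c^2\to\frac{(\lambda_1^*-\lambda_2^*)^2}{4\lambda_1^*\lambda_2^*}.$$
This limit exceeds $3/2$ exactly when $\lambda_1^*/\lambda_2^*>4+\sqrt{15}$.

For fixed $z\ne0$, we have $\mathcal D(sz)/s^2=z^2+4z+4/k+o(1)$. Each block therefore has two eigenvalues of order $s$ with negative real parts. Its other eigenvalues approach the roots of the coefficient of $s^2$ in its characteristic polynomial. Up to a constant factor, this coefficient is
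$$\zeta^2(\zeta+2)\quad(\ell\not\equiv0,\pm1,\pm2),\qquad\qquad\zeta(\zeta+1-ic)\quad(\ell\equiv2).$$
Only the roots near zero need further study.

In each of the $n-5$ blocks of the first kind, $\mathcal D(0)=0$ and
$$\frac{\mathcal D}{\zeta}=\frac{4s^2\zeta}{kN}+\frac{4sc^2}k+O(s|\zeta|).$$
So one root is zero and the other is $-4c^2k/s+O(s^{-2})<0$.

In block $2$, we have $h_+=1$ and $h_-=\zeta(1+ic)/(2k)+O(|\zeta|^2)$. Expanding (8) gives
$$\frac{k\mathcal D}{s^2}=\zeta+\frac{2ick}s+\frac{ic-c^2}{2k}\zeta^2+\frac{3c^2-1+ic(c^2-3)}s\,\zeta+O\big((|\zeta|+s^{-1})^3\big).$$
The small root is $\zeta=-2ick/s+O(s^{-2})$. Substituting this into the quadratic terms yields
$$\operatorname{Re}\zeta=-\frac{2c^2k(2c^2-3)}{s^2}+O(s^{-3}).\tag{9}$$
This is negative under (b) for large $a$. The block polynomials do not involve $n$, so neither does $\Gamma_0$.

*Step 4: conclusion.* At $\beta=0$, the multiplicity of the eigenvalue zero equals the dimension of the ring manifold, and all other eigenvalues are stable. For small $\beta>0$ these eigenvalues move continuously. The additional ones satisfy $\beta\zeta\to-1$. The zero eigenvalues remain zero because the ring manifold persists, so Theorem 1 applies. The velocity of the centroid vanishes on the rings. It therefore decays exponentially, and the centroid converges. ∎

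**Remark 2.** By (9), the regular ring is unstable in the regime of (b) if instead $\lambda_1^*/\lambda_2^*<4+\sqrt{15}$. For $n=4$ it is unstable at all gains. Indeed, block $2$ then has $h_\pm=1$, and $\mathcal D$ is real on $[0,\infty)$ with $\mathcal D(0)=-4s$ and $\mathcal D(+\infty)=+\infty$.

## IV. Milling on Connected Graphs

A general graph has no symmetry from which to construct a mill. We will solve all components of $F=0$ except one by a topological argument. The remaining component is
$$\Theta=\operatorname{Im}\langle q,F\rangle,$$
which we call the *torque*.

Fix any $\bar\varepsilon>0$ and let $\varepsilon_s,\varepsilon_f\le\bar\varepsilon$. All constants in this section depend only on $\mathcal G$, $C^*$ and $\bar\varepsilon$. Put
$$s_-=\frac{\lambda_2^*}{n+1},\qquad s_+=\lambda_1^*+\frac{4r^2\bar\varepsilon^2}{\mu_2},\qquad K_2=\frac{2nrs_+}{\mu_2},\qquad D=\langle LY,Y\rangle .$$

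### A. Torque balance

**Proposition 3 (A priori bounds).** *For $q\in V\setminus\{0\}$ and $\omega\ge0$,*
$$\Theta=\omega(2ns+\epsilon D)-r\operatorname{Re}\langle LY,\nu\rangle\ \ge\ 2ns(\omega-r).\tag{10}$$
*If $\operatorname{Re}\langle q,F\rangle=0$ and $\omega\le2r$, then $s_-\le s\le s_+$.*

*Proof.* Equation (2) gives
$$q^2=2Q-iLY.\tag{11}$$
Hence
$$\langle q^2,Q\rangle=2\|Q\|^2+i\omega\epsilon D,\qquad\langle q^2,\nu\rangle=2\langle Q,\nu\rangle+i\langle LY,\nu\rangle,$$
where $\langle Q,\nu\rangle$ is real. By (3),
$$\langle q,F\rangle=2ns(i\omega+s-a)-\eta\omega^2\langle q,L^+q\rangle+\langle q^2,Q\rangle-r\langle q^2,\nu\rangle .$$
Since $|\langle q^2,\nu\rangle|\le2ns$, the imaginary part gives (10). The Cauchy–Schwarz inequality gives $2\|Q\|\le\|q^2\|\le2ns$. If the real part vanishes, division by $2ns$ therefore yields
$$s-a-\eta\omega^2/\mu_2-r\ \le\ 0\ \le\ s-a+ns+r .$$
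These inequalities give the two bounds on $s$. ∎

**Proposition 4 (Sign of the torque).** *Let $r>0$. There are constants $\varrho_0<r$ and $K_1>0$, with $K_1\bar\varepsilon\le\frac12\min(r,s_-)$, such that the following holds for $0<\omega\le2r$ and $s_-\le s\le s_+$. Put $\varrho=\max(\delta,\min_j|Q_j|)$.*

* *(a) If $\varrho\ge K_2\epsilon$ or $\varrho>\varrho_0$, then $\Theta>0$.*
* *(b) If $0<\delta\le K_1\epsilon$ and $\max_j|Q_j|\le\delta$, then $\Theta<0$.*

*Proof.* When $\varrho>0$, each $\nu_j$ is the projection of $Q_j/\varrho$ onto the unit disc. Thus
$$|\nu_j-\nu_l|\le\omega\epsilon|Y_j-Y_l|/\varrho,$$
and (10) gives
$$\Theta/\omega\ge2ns-\epsilon(r/\varrho-1)D.$$
Equality holds if all $|Q_j|\le\delta$.

Diagonalizing $L$ in (2), and using $\|Pq^2\|^2\ge4n(s^2-|m|^2)$, we obtain
$$\frac{4n\mu_2(s^2-|m|^2)}{\mu_n^2+16r^2\bar\varepsilon^2}\le D\le\frac{4n^2s^2}{\mu_2}.$$
The upper bound shows that $\Theta>0$ when $K_2\epsilon(1/\varrho-1/r)<1$. This proves (a) with $1/\varrho_0=1/r+1/(K_2\bar\varepsilon)$.

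In case (b), $|m|\le\delta\le s/2$, so $D$ is at least a constant $D_->0$. Also $\epsilon(r/\delta-1)\ge r/(2K_1)$. It suffices to choose $K_1$ so small that $rD_->4ns_+K_1$. ∎

The next proposition describes the possible states at $\omega=0$.

**Proposition 5 (Rest states).** *Let $q\in V\setminus\{0\}$ and $m=|m|e$ with $|e|=1$. Let $\vartheta\in[0,1]$, and suppose that*
$$(s-a)q+(|m|-r\vartheta)e\,\bar q=0 .$$
*Then either $s=a$ and $|m|=r\vartheta$, or $|m|=s=(a+r\vartheta)/2$.*

*Proof.* If one of the two coefficients vanishes, so does the other. Otherwise, multiply the $j$th equation by $q_j$. All $q_j^2$ then lie on one ray, so $|m|=s$. Summing over $j$ gives $(s-a)+(s-r\vartheta)=0$. ∎

**Proposition 6 (No slow mills).** *Let $r>0$. There is $\omega_0>0$ such that every mill with $0\le\delta\le K_1\epsilon$ has $\omega\ge\omega_0$.*

*Proof.* Suppose that a sequence of such mills, with varying gains and widths, has $\omega\to0$. By Proposition 3, we may assume that $q$, $Y$ and $\nu$ converge, with $s\ge s_-$.

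Each of these mills has $\max_j|Q_j|>\delta$. This follows from Proposition 4(b) if $\delta>0$. If $\delta=0$, it holds because $Q=0$ would force $q=0$ by (2) and (11). Put
$$W=\frac Q{\omega\epsilon}=Y+\frac m{\omega\epsilon}\mathbf 1,\qquad\delta'=\frac\delta{\omega\epsilon}.$$
Then $\nu_j\in\nu_{\delta'}(W_j)$ and $\delta'<\max_j|W_j|$. After passing to a subsequence, there are two cases.

*Case 1: $|m|/(\omega\epsilon)\to\infty$.* Then $Q_j/m\to1$ for every $j$. Since $\delta<\max_l|Q_l|$, all $\nu_j$ have the same limit $e=\lim m/|m|$. The limit of $F=0$ is the equation of Proposition 5 with $\vartheta=1$. Hence $\lim|m|\ge r$. Eventually $\varrho>\varrho_0$, which contradicts Proposition 4(a).

*Case 2: $W$ and $\delta'$ converge.* From now on the symbols denote limits. We have $m=0$ and $Q=0$. Equations (11), (10) and $F=0$ give
$$q^2=-iLW,\qquad\operatorname{Re}\langle LW,\nu\rangle=0,\qquad(s-a)q_j-r\nu_j\bar q_j=\kappa,\tag{12}$$
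where $\kappa$ does not depend on $j$.

We claim that on each edge $\{j,l\}$ with $(W_j,W_l)\ne(0,0)$, the numbers $\nu_j$ and $\nu_l$ are equal and have modulus one. The edge contributes $\operatorname{Re}\overline{(W_j-W_l)}(\nu_j-\nu_l)$ to the middle equation of (12).

* If $\delta'>0$, this contribution is at least $\delta'|\nu_j-\nu_l|^2$, because $\nu_{\delta'}$ is a rescaled convex projection. So $\nu$ is constant. Its modulus is one because $\max_j|W_j|\ge\delta'$.
* If $\delta'=0$, the contribution equals $(|W_j|+|W_l|)(1-\operatorname{Re}\bar\nu_j\nu_l)\ge0$. Every contribution must vanish, which proves the claim.

Each $W_l$ is a nonnegative multiple of $\nu_l$. By the claim, if $q_j\ne0$ then $|\nu_j|=1$ and $(LW)_j$ is a real multiple of $\nu_j$. The first equation of (12) now gives $\nu_j\bar q_j=\pm iq_j$, which also holds when $q_j=0$. The last equation becomes
$$(s-a\mp ir)\,q_j=\kappa .$$
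Thus the $q_j$ take at most two values, and these have the same nonzero modulus. Since $\sum_jq_j=0$, the two values are opposite. Then $q^2$ is a nonzero constant vector, contradicting $m=0$. ∎

### B. Existence at every gain

**Theorem 3 (Milling on every connected graph).** *Let Assumption 1 hold and $C^*\succ0$. For any $\varepsilon_s,\varepsilon_f>0$, the loop (1) with $\delta=0$ and convexified ties has a mill if and only if $n\ge3$ and $\lambda_1^*\ne\lambda_2^*$. In that case, the following statements hold for all $\varepsilon_s,\varepsilon_f\le\bar\varepsilon$.*

1. *If $0\le\delta\le K_1\varepsilon_s$, a mill exists, and every mill satisfies $\omega_0\le|\omega|\le\frac12(\lambda_1^*-\lambda_2^*)$.*
2. *If $\delta\ge K_2\varepsilon_s$, there is no mill.*
3. *Every mill has $s\in[s_-,s_+]$ and satisfies*
$$q-Pp=O(\varepsilon_s),\qquad M_j=sI+O(\varepsilon_s),\qquad C=sI+O(\varepsilon_s).$$

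*Proof.* If $r=0$, then (10) gives $\Theta>0$ for $\omega>0$. The same holds if $n=2$, since then $Pq^2=0$ and $Y=0$. This proves necessity. Now let $n\ge3$ and $r>0$.

The bounds on $\omega$ follow from (10) and Proposition 6. By Proposition 4(a), every mill has $\varrho<K_2\epsilon$, which proves statement 2. It also shows that some $|Q_j|<K_2\epsilon$. Since
$$\|Q-m\mathbf 1\|\le r\epsilon\|Y\|\le K_2\epsilon,$$
both $m$ and $Q$ are $O(\epsilon)$. Propositions 1 and 3 now give statement 3. It remains to prove existence.

*Step 1: a vector field on the quotient.* First let $0<\delta\le K_1\epsilon$, so that $F$ is continuous and single-valued. It satisfies $F(e^{i\alpha}q,\omega)=e^{i\alpha}F(q,\omega)$. It therefore induces a vector field $f_\omega$ on the manifold
$$X=(V\setminus\{0\})/S^1 .$$
This field vanishes at $[q]$ exactly when $F$ is a real multiple of $iq$. Mills are the zeros of $f_\omega$ with $\omega>0$ and $\Theta=0$. By Proposition 3, the set
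$$\mathcal Z=\{([q],\omega):f_\omega([q])=0,\ 0\le\omega\le2r\}$$
is compact.

*Step 2: the zeros at $\omega=0$.* Here $\nu$ is constant, so $\Theta=0$. The zeros of $f_0$ are thus the solutions of
$$(s-a)q+(m-r\nu_\delta(m))\bar q=0 .$$
Apply Proposition 5 with $\vartheta=\min(1,|m|/\delta)$, noting that $\delta<\min(r,a/2)$. Every zero either has $|m|\ge r$ or belongs to
$$Z_0=\{[q]:s=a,\ m=0\}.$$

Near $Z_0$, the map $F(\cdot,0)$ is the gradient of the invariant function
$$U=\tfrac n2\big[(s-a)^2-(r/\delta-1)|m|^2\big].$$
The gradients of $s$, $\operatorname{Re}m$ and $\operatorname{Im}m$ are $q/n$, $\bar q/n$ and $i\bar q/n$. They are orthogonal on $Z_0$, because $\langle\bar q,q\rangle=2nm=0$ there. Hence $Z_0$ is a nondegenerate critical manifold of Morse index two.

The manifold $Z_0$ is diffeomorphic to the smooth quadric $\sum_jq_j^2=0$ in the complex projective space of $V$. This quadric has complex dimension $n-3$. Its Euler characteristic is $n-1$ for odd $n$ and $n-2$ for even $n$. By (I2),
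$$\operatorname{ind}(f_0,Z_0)=2\left\lfloor\frac{n-1}2\right\rfloor\ne0.\tag{13}$$

*Step 3: continuation.* Suppose there is no mill, so that $\Theta\neq0$ at all points of $\mathcal Z$ with $\omega>0$. Define
$$\mathcal Z^-=(Z_0\times\{0\})\cup\{([q],\omega)\in\mathcal Z:\omega>0,\ \Theta<0\}.$$
Near $Z_0\times\{0\}$, all $|Q_j|<\delta$. Proposition 4(b) then gives $\Theta<0$ on $\mathcal Z$ for $\omega>0$. Near the other zeros of $f_0$, we have $\varrho>\varrho_0$. Proposition 4(a) then gives $\Theta>0$ on $\mathcal Z$ for $\omega>0$.

It follows that $\mathcal Z^-$ is open and closed in $\mathcal Z$. Its slice at $\omega=0$ has nonzero index by (13). Its slice at $\omega=2r$ is empty by (10). This contradicts (I1), so a mill exists.

*Step 4: the original law.* Keep the gains fixed and let $\delta\downarrow0$. The mills just found satisfy $s_-\le s\le s_+$, $\omega_0\le\omega\le r$ and $|\nu_j|\le1$. A subsequence of $(q,\omega,\nu)$ converges. The relation $\nu_j\in\nu_\delta(Q_j)$ is closed, so the limit solves $F=0$ with $\delta=0$. It has $q\ne0$ and $\omega>0$, and is therefore a mill. Since $\bar\varepsilon$ was arbitrary, this covers all gains. ∎

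**Remark 3.** As $\varepsilon_s\to0$, the mills of the original law, centered at the origin, stay in a bounded set and have $C\succeq\frac12s_-I$. Their estimation errors tend to zero, while the error in the eigenvalue gap tends to $\lambda_1^*-\lambda_2^*$. Consequently, the gain threshold in [9, Theorem 3] cannot be uniform over bounded initial states with uniformly positive definite covariance, even if the initial estimates are nearly exact. By Proposition 2, on cycles and complete graphs this conclusion involves no ties. It does not contradict local exponential stability of the target, nor a threshold that depends on the initial state.

## V. Numerical Validation

The simulations of [9] use 70 agents with
$$\lambda_1^*=10,\qquad\lambda_2^*=4,\qquad\varepsilon_f=0.1,\qquad\varepsilon_s=0.25 .$$
We keep these four values and take three mutually connected agents. Theorem 2(a) does not quantify how small $\varepsilon_f$ must be, so we check the spectrum directly from the exact formulas.

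In the units of (6), $a=7/6$, $r=1/2$ and $\beta=1/20$. Evaluating (6) at the endpoints gives $0.225<c<0.226$. Hence $1.219<s<1.221$.

For block $-1$ we have $G_+=1$, and (7) reads
$$\beta(\zeta+ic)^2+(\zeta+ic)+s-1+\beta c^2+sH=0 .$$
Suppose that $\zeta=x+iy$ is a root with $x\ge0$. The imaginary part is
$$(1+2\beta x)(y+c)+\frac{2sy}{|\zeta+2|^2}=0,$$
so $-c<y<0$. The real part is then at least $s-1>0$, a contradiction.

For block $0$, put $w=1+\beta\zeta$. Expanding the determinant gives
$$\frac{N\mathcal D}\zeta=w\big[N(\zeta w+4s-2+4\beta c^2)-4(s-k)(\zeta+2)\big]+\frac{4s(s-k)\zeta+8s^2}k+16c^2\big(s+\beta(s-k)\big).$$
This is a quintic $\sum_jb_j\zeta^j$ with $b_5=0.0025$, $b_4=0.11$ and
$$b_3\in(1.55,1.56),\quad b_2\in(7.8,7.9),\quad b_1\in(16.3,16.5),\quad b_0\in(23,23.3).$$
Therefore $b_4b_3-b_5b_2>0.15$, and
$$(b_4b_3-b_5b_2)(b_2b_1-b_3b_0)>0.15\cdot90>4>(b_4b_1-b_5b_0)^2 .$$
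The quintic is Hurwitz by the Liénard–Chipart criterion, so Theorem 1 applies.

In the original units, an open set of initial states thus converges to an equilateral triangle of circumradius about $3.83$, turning at about $1.35$ radians per unit time. Both covariance eigenvalues converge to about $7.32$, instead of $10$ and $4$.

## VI. Conclusions

For a planar team of at least three agents with unequal positive target eigenvalues, no connected graph and no choice of gains removes milling from distributed dispersion control with convexified ties. Softening the law near ties does remove it, and the width needed has the exact order $\varepsilon_s$. On complete graphs, under the conditions of Theorem 2, mills are attractors.

Several questions remain open. We have not shown that the softened law converges globally, or that the attracting mills are reached from zero estimator states. We also do not know whether a mill can remain attracting on a fixed graph, with a fixed target, as $\varepsilon_s\to0$.
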